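\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\normF}[1]{\|#1\|_{\mathrm F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}

\newtheorem{assum}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}

\begin{document}
\title{Gradient Descent for LQR with Small Probabilistic Parametric Uncertainties: A Short Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cui and Braatz analyzed gradient descent on the polynomial chaos surrogate of a linear quadratic regulator (LQR) problem with random parameters. Their main theorem states that the surrogate cost approaches its minimum linearly, up to a residual, if the uncertainty and the step sizes are small and the initial gain lies in a sublevel set of the nominal cost. A short, self-contained proof is given here. It rests on a lower bound for the leading block of the surrogate Gramian, valid even when the Gramian is singular. If the state weight satisfies $\lambda_{\min}(Q)\ge1$, we obtain the theorem with its stated constants, under fewer hypotheses, and the residual improves from linear to quadratic in the uncertainty level. If $\lambda_{\min}(Q)<1$, an example shows that the stated bound can fail, and we prove it with one constant multiplied by $\lambda_{\min}(Q)$. Under the same uncertainty bound, for smooth dependence on a scalar parameter in an interval, moment matching yields their $O(N^{-p})$ bound on the error of the order-$N$ surrogate.
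\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{olicy} optimization designs a controller by descending the gradient of its closed-loop cost. For the linear quadratic regulator (LQR), the idea goes back to Levine and Athans \cite{LA}. The cost is not convex in the gain, but it satisfies a Polyak--\L{}ojasiewicz (PL) inequality \cite{Polyak} on sublevel sets, so gradient descent converges linearly \cite{Fazel}. In continuous time, a saturated form of this inequality also gives robustness to gradient errors \cite{CJS,CJSB}.

When the plant depends on random parameters, a natural objective is the average cost. For discrete-time plants that are close to one another, convergence up to a heterogeneity bias is proved in \cite{Wang}. The bias is removed in \cite{Fujinami,NM,LM}, each under its own smallness condition. Those works average the costs of decoupled systems, each with an invertible state covariance.

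Polynomial chaos expansion (PCE) instead replaces the random plant by one large deterministic system with a structured gain \cite{FB}. Its blocks are coupled and only the first is initially excited, so its Gramian can be singular. For small uncertainty, Cui and Braatz \cite[Thm.~1]{CB} give a linear rate, up to a residual, for gradient descent on this surrogate. Theirs is the only earlier proof we know, and it uses about twenty lemmas. It bounds the Hessian of the cost and the derivative of the value matrix. It also extracts the leading block of several Lyapunov equations, introduces an auxiliary Gramian for that block, and estimates the resulting coupling terms.

This paper keeps the outline of \cite{CB} (invariance, a perturbed PL inequality, and a recursion) and removes all of those constructions. The main observation is that the leading block of the surrogate Gramian obeys the same lower bound as an ordinary LQR Gramian, however strongly the blocks are coupled. The PL inequality then follows by testing the gradient in one direction. A single perturbation lemma handles both a change of model and a change of gain. The contributions are as follows.
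\begin{itemize}
\item For $\lambda_{\min}(Q)\ge1$, \cite[Thm.~1]{CB} is proved with its stated constants and a smaller residual. No assumption on the minimizer is needed.
\item For $\lambda_{\min}(Q)<1$, the stated bound is shown to be false in general. It is proved with the PL constant multiplied by $\lambda_{\min}(Q)$.
\item The $O(N^{-p})$ error bound \cite[Thm.~2]{CB}, for a scalar parameter and small uncertainty, is proved without differentiating trajectories in the parameter.
\end{itemize}

Section~\ref{sec:prelim} states the problem, and Section~\ref{sec:sur} describes the surrogate. Section~\ref{sec:analysis} proves the two theorems, Section~\ref{sec:ex} gives the counterexample, and Section~\ref{sec:concl} concludes. Three supporting lemmas are proved in the appendices. No lemma of \cite{CB} is assumed.

\section{Preliminaries and Problem Statement}\label{sec:prelim}
\subsection{Notations}
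We write $\norm{\cdot}$ for the Euclidean or spectral norm and $\normF{\cdot}$ for the Frobenius norm, whose inner product is $\langle\cdot,\cdot\rangle$. The blocks of a partitioned matrix are $[\cU]_{i,j}$, indexed from $0$. The inequality $|\Tr(ZY)|\le\norm{Z}\Tr Y$ for $Y\succeq0$ is used without comment.

\subsection{Orthonormal Polynomials and Galerkin Matrices}
Let $\xi$ be a random vector with compact support $\Xi$, and let $\varphi_0=1,\varphi_1,\dots$ be orthonormal polynomials for its law. Fix an order $N$ and put $\phi=[\varphi_0,\dots,\varphi_N]^\top$. For a continuous matrix function $U$ on $\Xi$, define $\cG[U]=\E[\phi\phi^\top\otimes U]$. Then
\begin{equation}\label{eq:G}
\norm{\cG[U]}\le\norm{U}_\infty:=\max_{\xi\in\Xi}\norm{U(\xi)}.
\end{equation}
Indeed, $y^\top\cG[U]z=\E[(\sum_i\varphi_iy_i)^\top U(\sum_j\varphi_jz_j)]$ and $\E\norm{\sum_j\varphi_jz_j}^2=\norm{z}^2$. Boldface denotes the lift of a constant matrix: $\mathbf D=\cG[D]=I_{N+1}\otimes D$.

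\subsection{LQR with Probabilistic Parameters}
Consider $\dot x=A(\xi)x+B(\xi)u$ with $x\in\mathbb R^n$, continuous $A$ and $B$, and feedback $u=-Kx$. Given weights $Q,R\succ0$, put
\[
q=\lambda_{\min}(Q),\qquad r=\lambda_{\min}(R),\qquad W=Q+K^\top RK.
\]
If $F_\xi=A(\xi)-B(\xi)K$ is Hurwitz, let $P_\xi$ solve $F_\xi^\top P_\xi+P_\xi F_\xi+W=0$. The objective is $\cJ(K)=\E[\Tr P_\xi]$.

Fix a nominal parameter $\bar\xi\in\Xi$, and write $A_0,B_0,F,P$ for $A(\bar\xi),B(\bar\xi),F_{\bar\xi},P_{\bar\xi}$. The nominal cost is $f(K)=\Tr P$, with $f(K)=\infty$ if $F$ is not Hurwitz. For a level $h>0$, define
\[
\cS_h=\{K: f(K)\le h\},\qquad f^*=\inf f,\qquad \Delta=h-f^*.
\]

\section{Policy Optimization on the Surrogate Model}\label{sec:sur}
\subsection{The Surrogate Cost}
Put $\cB=\cG[B]$, $\cF=\cG[A]-\cB\mathbf K$, and $\cI=[I_n,0,\dots,0]^\top$. If $\cF$ is Hurwitz, the value matrix $\cP$ and the Gramian $\cY$ solve
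\[
\cF^\top\cP+\cP\cF+\mathbf W=0,\qquad \cF\cY+\cY\cF^\top+\cI\cI^\top=0.
\]
The surrogate cost is $g(K)=\Tr(\cI^\top\cP\cI)$, with $g(K)=\infty$ if $\cF$ is not Hurwitz. In \cite{CB}, $f$ and $g$ are called $\cJ_{\bar\xi}$ and $\hat\cJ_N$. The duality formula \eqref{eq:dual} in Appendix~\ref{app:A} gives
\begin{equation}\label{eq:trY}
g(K)=\Tr(\mathbf W\cY)\ge q\Tr\cY.
\end{equation}
We write $g^*=\inf g$ and study the iteration
\begin{equation}\label{eq:GD}
K_{k+1}=K_k-\eta_k\nabla g(K_k).
\end{equation}

\subsection{Cost Difference and Gradient}
Define $\cE=\mathbf R\mathbf K-\cB^\top\cP$ and $E=RK-B_0^\top P$. The next lemma is the usual cost-difference identity \cite{Kleinman,Fazel,CJS}, written for the surrogate.

\begin{lem}\label{lm:diff}
Let $g$ be finite at $K$ and $K+D$, and let primes denote quantities at $K+D$. Then
\begin{align}
g(K+D)-g(K)&=\Tr[(2\mathbf D^\top\cE+\mathbf D^\top\mathbf R\mathbf D)\cY'],\label{eq:diff}\\
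\langle\nabla g(K),D\rangle&=2\Tr[\mathbf D^\top\cE\cY].\label{eq:grad}
\end{align}
By linearity, \eqref{eq:grad} holds for every $D$.
\end{lem}
\begin{proof}
Since $\cF'=\cF-\cB\mathbf D$, we have
\[
\cF'^\top\cP+\cP\cF'+\mathbf W'=\mathbf D^\top\cE+\cE^\top\mathbf D+\mathbf D^\top\mathbf R\mathbf D.
\]
Take the trace against $\cY'$ and use \eqref{eq:dual} and \eqref{eq:trY} to get \eqref{eq:diff}. As $D\to0$, $\cY'\to\cY$, which gives \eqref{eq:grad}.
\end{proof}

For the constant data $(A_0,B_0)$, the objects $\cF,\cP,\cE,g$ become $\mathbf F,\mathbf P,\mathbf E,f$. Hence \eqref{eq:trY} and Lemma~\ref{lm:diff} also apply to $f$. The corresponding Gramian is denoted by $\bar\cY$.

\section{Convergence Analysis}\label{sec:analysis}
We use the constants of \cite{CB} unchanged, so that the statements can be compared directly. With $\bar a=\norm{A}_\infty$ and $\bar b=\norm{B}_\infty$, they are
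\begin{gather*}
\kappa=\frac{2h\norm{B_0}}{r}+\sqrt{\frac{2h\norm{A_0}}{r}},\qquad M_\sigma=\norm{R}\kappa+\bar b(h+\sigma),\\
b_1=\frac{h+1}{2h(1+\kappa)}+\frac{2\bar bh}{q}+\frac{h+1}{h}M_1,\qquad
b_2=\frac1{\bar a+\bar b\kappa},\qquad
b_3=\frac{n(h+1)^2}{h^2}M_{\epsilon_1},\\
b_4=\frac{rb_2^2}{2(h+1)},\qquad b_5=b_3^2+\frac{nqb_4}{h^2},\qquad
L_1=\frac{2n(h+1)}{q}\Big(\norm{R}+\frac{4\bar b(h+1)M_1}{q}\Big).
\end{gather*}
Here $\epsilon_1\in(0,1)$ is the uncertainty level, which enters through two assumptions.

\begin{assum}\label{as:small}
$\norm{A-A_0}_\infty\le\epsilon$ and $\norm{B-B_0}_\infty\le\epsilon$, where
\[
\epsilon=\frac{q\delta}{2h(1+\kappa)},\qquad
\delta=\frac12\min\Big\{1,\frac{\epsilon_1}{h},\frac{q\epsilon_1}{h}\Big\}.
\]
\end{assum}

\begin{assum}\label{as:margin}
$\Delta>0$, and $\normF{\nabla f(K)}\ge2b_1\epsilon_1\,(f(K)-f^*)/\Delta$ for all $K\in\cS_h$.
\end{assum}

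\begin{rem}\label{rem:hyp}
The hypotheses of \cite[Thm.~1]{CB} imply both assumptions. The first is their Assumption~2 with one parameter fixed at $\bar\xi$. For the second, their constants $a_3,a_4>0$ are by definition such that $\normF{\nabla f}\ge\alpha(f-f^*)$, where $\alpha(x)=x/(a_3x+a_4)$. Their condition (47) reads $\alpha^{-1}(2nb_1\epsilon_1)\le\Delta$, the denominator there being positive, as their proof requires. Thus $\Delta>0$, and $\alpha(x)\ge\alpha(\Delta)x/\Delta\ge2b_1\epsilon_1x/\Delta$ for $0\le x\le\Delta$.
\end{rem}

We also abbreviate
\[
H=\frac{h}{1-\delta},\qquad
e=(\epsilon+\delta\norm{B_0})H=\frac{\delta H}{2h}\Big(\frac{q}{1+\kappa}+2h\norm{B_0}\Big).
\]
Since $\delta\le1/2$, we have $H\le h(1+2\delta)\le h+\epsilon_1<h+1$.

\subsection{Linear Rate of Gradient Descent}
Lemma~\ref{lm:est} in Appendix~\ref{app:B} shows that $f$ and $g$ have close gradients on $\cS_h$ and that both satisfy a descent inequality there. We first deduce that the iterates stay in $\cS_h$. As in \cite{CJSB,CB}, we view \eqref{eq:GD} as an inexact gradient step for $f$.

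\begin{lem}[Invariance]\label{lm:inv}
Under Assumptions~\ref{as:small} and~\ref{as:margin}, if $K\in\cS_h$ and $0\le s\le1/L_1$, then $K(s):=K-s\nabla g(K)\in\cS_h$.
\end{lem}
\begin{proof}
The function $f$ is continuous with values in $(0,\infty]$. Indeed, if $f(K')<\infty=f(K'')$, then Lemma~\ref{lm:pert}(a) forces $2\norm{B_0}\norm{K'-K''}f(K')\ge q$.

Put $\rho=b_1\epsilon_1$. Whenever $f(K(s))\le h+1$, Lemma~\ref{lm:est}(iii) and (iv) give
\begin{equation}\label{eq:step}
f(K(s))\le f(K)-s\langle\nabla f,\nabla g\rangle+\frac s2\normF{\nabla g}^2
\le f(K)+\frac s2\big(\rho^2-\normF{\nabla f}^2\big),
\end{equation}
with the gradients evaluated at $K$.

Suppose that a step from $K$ leaves $\cS_h$. By continuity, we may choose $s$ so that $h<f(K(s))\le h+1$. Then \eqref{eq:step} implies $\normF{\nabla f(K)}<\rho$, so $f(K)<h-\Delta/2$ by Assumption~\ref{as:margin}. Using \eqref{eq:step} again gives $\Delta<\rho^2/L_1$.

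The step crosses a gain $K^\circ$ with $f(K^\circ)=h$. There $\normF{\nabla f}\ge2\rho$, so by the preceding paragraph no step from $K^\circ$ leaves $\cS_h$. Hence \eqref{eq:step} applies at $K^\circ$ with $s=1/L_1$ and gives $f^*\le h-3\rho^2/(2L_1)$. This contradicts $\Delta<\rho^2/L_1$.
\end{proof}

The next lemma is where the Gramian bound replaces the block analysis of \cite{CB}.

\begin{lem}[Perturbed PL inequality]\label{lm:PL}
Under Assumption~\ref{as:small}, every $K\in\cS_h$ satisfies
\[
qb_4\big(g(K)-g^*\big)\le\normF{\nabla g(K)}^2+b_3^2\epsilon_1^2.
\]
\end{lem}
\begin{proof}
By \eqref{eq:G} and Lemma~\ref{lm:est}, $\norm{\cF}\le1/b_2$, $g(K)\le H$, and $\norm{\cE-\mathbf E}\le e$. Lemma~\ref{lm:gram} and \eqref{eq:trY} therefore give
\begin{equation}\label{eq:Y00}
[\cY]_{0,0}\succeq\frac{b_2}{2}I,\qquad b_2\le2\Tr\cY\le\frac{2H}{q}.
\end{equation}
Take $D=E$ in \eqref{eq:grad}:
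\[
\langle\nabla g,E\rangle=2\sum_{i=0}^N\Tr\big(E^\top E[\cY]_{i,i}\big)+2\Tr[\mathbf E^\top(\cE-\mathbf E)\cY]
\ge b_2\normF{E}^2-\frac{2eH}{q}\normF{E}.
\]
Thus $b_2\normF{E}\le\normF{\nabla g}+2eH/q$. By \eqref{eq:Y00} and Lemma~\ref{lm:est}(i),
\begin{equation}\label{eq:Ebound}
b_2\norm{\cE}\le b_2\normF{E}+b_2e\le\normF{\nabla g}+4eH/q\le\normF{\nabla g}+b_3\epsilon_1.
\end{equation}

Next, $\mathbf D^\top\cE+\cE^\top\mathbf D+\mathbf D^\top\mathbf R\mathbf D\succeq-\cE^\top\mathbf R^{-1}\cE$. For any $D$ with $g(K+D)\le g(K)$, \eqref{eq:diff} and \eqref{eq:trY} yield
\[
g(K)-g(K+D)\le\frac{\norm{\cE}^2}{r}\Tr\cY'\le\frac{h+1}{qr}\norm{\cE}^2.
\]
Hence $qb_4(g(K)-g^*)\le\frac12b_2^2\norm{\cE}^2$. Insert \eqref{eq:Ebound} and use $\frac12(x+y)^2\le x^2+y^2$.
\end{proof}

For $f$, the same proof has $0$ in place of $e$ and gives $\normF{\nabla f}^2\ge qb_4(f-f^*)$ on $\cS_h$. So the explicit condition $4b_1^2\epsilon_1^2\le qb_4\Delta$ is also sufficient for Assumption~\ref{as:margin}. The main theorem now follows.

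\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:small} and~\ref{as:margin} hold, let $K_0\in\cS_h$, and let $0<\theta\le\eta_k\le1/L_1$ for all $k$. Then the iterates \eqref{eq:GD} remain in $\cS_h$, and for all $k\ge0$,
\begin{equation}\label{eq:main}
g(K_k)-g^*\le\Big(1-\frac{\theta qb_4}{2}\Big)^{k}\big(g(K_0)-g^*\big)+\frac{b_3^2\epsilon_1^2}{qb_4}.
\end{equation}
\end{thm}
\begin{proof}
By Lemma~\ref{lm:inv}, $K_k\in\cS_h$, and hence $g(K_k)\le H<h+1$ for all $k$. Put $y_k=g(K_k)-g^*-b_3^2\epsilon_1^2/(qb_4)$. Lemma~\ref{lm:est}(iv) and Lemma~\ref{lm:PL} give
\[
y_{k+1}\le y_k-\frac\theta2\normF{\nabla g(K_k)}^2\le\Big(1-\frac{\theta qb_4}{2}\Big)y_k.
\]
The last factor is positive, because \eqref{eq:Y00} implies $qb_4\le2r(h+1)/q\le L_1$. Iterating proves \eqref{eq:main}.
\end{proof}

\begin{rem}\label{rem:compare}
The conclusion stated in \cite[Thm.~1]{CB} is
\begin{equation}\label{eq:CB}
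g(K_k)-g^*\le\Big(1-\frac{\theta b_4}{2}\Big)^{k}\big(g(K_0)-g^*\big)+\frac{b_5\epsilon_1}{b_4}.
\end{equation}
Its hypotheses include ours, by Remark~\ref{rem:hyp}, and also require a global minimizer of $g$ to lie in $\cS_h$. Since $b_3^2\epsilon_1^2\le b_5\epsilon_1$, \eqref{eq:main} implies \eqref{eq:CB} whenever $q\ge1$. For $q<1$, it implies \eqref{eq:CB} with $qb_4$ in place of both displayed occurrences of $b_4$. Section~\ref{sec:ex} shows that \eqref{eq:CB} itself can fail in that range.
\end{rem}

\subsection{Accuracy of the PCE Approximation}
We use Jackson's theorem \cite[Ch.~4]{Cheney}: if $\psi$ is $C^m$ on a compact interval, there is a constant $c$ such that, for every $d\ge1$, some polynomial of degree at most $d$ is uniformly within $cd^{-m}$ of $\psi$. The following statement contains \cite[Thm.~2]{CB}, which treats analytic data and the uniform law.

\begin{thm}\label{thm:pce}
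Let Assumption~\ref{as:small} hold. Suppose that $\Xi$ is an interval, $\deg\varphi_i=i$, and $A,B$ are $C^\infty$ on $\Xi$. For each integer $p\ge0$, there is a constant $C$ such that $|\cJ(K)-g(K)|\le CN^{-p}$ for all $K\in\cS_h$ and $N\ge1$.
\end{thm}
\begin{proof}
Put $T(\xi)=F_\xi-F$. Since $\norm{K}\le\kappa$, we have $\norm{T}_\infty\le q/(4h)$. By Lemma~\ref{lm:pert}(a), $P_\xi$ and $\cP$ exist and have norm at most $2h$.

Let $d=\lfloor\sqrt N\rfloor$. Jackson's theorem, applied to the entries of $A$ and $B$, gives a matrix polynomial $V$ of degree at most $d$ with $\tau:=\norm{V-T}_\infty=O(d^{-2p})$, uniformly in $K$. Scaling $V$ down if necessary, which at most doubles $\tau$, we may assume $\norm{V}_\infty\le\norm{T}_\infty$. With $\Lambda$ as in Appendix~\ref{app:A}, start from $U_0=0$ and $\cU_0=0$ and iterate
\[
U_{k+1}=\Lambda_F(W+V^\top U_k+U_kV),\qquad
\cU_{k+1}=\Lambda_{\mathbf F}(\mathbf W+\cG[V]^\top\cU_k+\cU_k\cG[V]).
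\]

\emph{Step 1: Both iterations are accurate.}
With $T$ in place of $V$, these maps fix $P_\xi$ and $\cP$, respectively. Subtracting and using \eqref{eq:Lam} gives
\[
\norm{U_{k+1}(\xi)-P_\xi}\le\tfrac12\norm{U_k(\xi)-P_\xi}+4h^2\tau/q.
\]
By \eqref{eq:G}, the same recursion bounds $\norm{\cU_k-\cP}$. At $k=d$, both errors are at most $2h\,2^{-d}+8h^2\tau/q=O(N^{-p})$.

\emph{Step 2: Their moments match.}
We claim that $[\cU_k]_{i,j}=\E[\varphi_i\varphi_jU_k]$ for $i,j\le N-kd$. This is clear for $k=0$. Assume it for $k$, and let $i,j\le N-(k+1)d$. Since $\varphi_jV$ has degree at most $j+d$,
\[
[\cU_k\cG[V]]_{i,j}=\sum_{l\le j+d}\E[\varphi_i\varphi_lU_k]\,\E[\varphi_l\varphi_jV]=\E[\varphi_i\varphi_jU_kV].
\]
The term $\cG[V]^\top\cU_k$ follows by transposition, and $\Lambda_{\mathbf F}$ acts on each block as $\Lambda_F$. This proves the claim for $k+1$.

As $d^2\le N$, we obtain $[\cU_d]_{0,0}=\E[U_d]$. Take traces and apply Step~1.
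\end{proof}

\begin{rem}
Step~2 adapts the bandedness argument behind the exactness of Gauss quadrature \cite{GM}. The same structure is used in \cite{CGI} to study Galerkin approximations of parameterized linear equations.
\end{rem}

\section{An Illustrative Counterexample}\label{sec:ex}
Take the scalar data $A=0$ and $B=Q=R=t>0$, independent of $\xi$, and let $h=2$. For every $t$,
\[
f(K)=g(K)=\frac{1+K^2}{2K}\quad(K>0),\qquad g^*=1,\qquad \kappa=4,\qquad L_1=510,
\]
whereas $b_4=1/(96t)$. The second step-size constant of \cite{CB} is $L_2=196<L_1$.

Choose $K_0=2$, $\eta_k=1/510$, $\theta=1/1000$, and $t=1/192000$. All hypotheses of \cite[Thm.~1]{CB} hold for every sufficiently small $\epsilon_1$. Since $\theta b_4=2$, the right side of \eqref{eq:CB} at $k=1$ tends to $0$ with $\epsilon_1$. However, $K_1=2-1/1360$ and $g(K_1)-g^*>0.24$, so \eqref{eq:CB} fails.

The corrected constant $qb_4=1/96$ is independent of $t$, as the iterates are. The factor $q$ is lost in the proof of \cite[Lemma~18]{CB}, where the nominal Gramian is bounded by $h$ instead of $h/q$.

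\section{Conclusions}\label{sec:concl}
For small uncertainty, the linear rate of Cui and Braatz, up to a residual, follows from the cost-difference identity and two elementary facts about Lyapunov equations. Their constants are recovered when $\lambda_{\min}(Q)\ge1$ and corrected otherwise. We have not determined whether the residual can be removed under the same assumptions.

\appendices
\section{Auxiliary Results on Lyapunov Equations}\label{app:A}
In this appendix, $F$ is any Hurwitz matrix, $W\succeq qI$, and $X$ is any matrix with $X^\top X=I$. The map
\[
\Lambda_F(Z)=\int_0^\infty\exp(F^\top t)\,Z\exp(Ft)\,\mathrm dt
\]
gives the unique solution $U$ of $F^\top U+UF+Z=0$ and preserves the semidefinite order. Put $P=\Lambda_F(W)\succ0$, and let $Y\succeq0$ solve $FY+YF^\top+XX^\top=0$. For symmetric $Z$ and $U$,
\begin{align}
\norm{\Lambda_F(Z)}&\le\norm{Z}\norm{P}/q,\label{eq:Lam}\\
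\Tr(X^\top UX)&=-\Tr[(F^\top U+UF)Y].\label{eq:dual}
\end{align}
The first holds because $\pm Z\preceq\norm{Z}W/q$. The second is the trace of the equation for $Y$ against $U$.

The following bound is classical for $X=I$. To allow a rectangular $X$, we use the Cayley-transform identity that underlies Smith's iteration \cite{Smith}.

\begin{lem}[Gramian bound]\label{lm:gram}
$X^\top YX\succeq I/(2\norm{F})$.
\end{lem}
\begin{proof}
With $a=\norm{F}$, the equation for $Y$ gives
\[
(aI-F)Y(aI-F)^\top=(aI+F)Y(aI+F)^\top+2aXX^\top\succeq2aXX^\top.
\]
Let $w=Xv$ with $\norm{v}=1$, and let $z=(aI-F^\top)^{-1}w$. Then $w^\top Yw\ge2a\norm{X^\top z}^2\ge2a(w^\top z)^2$. Squaring $\norm{az-w}=\norm{F^\top z}\le a\norm{z}$ gives $w^\top z\ge1/(2a)$. Hence $w^\top Yw\ge1/(2a)$.
\end{proof}

The second fact is a standard type of sensitivity estimate; compare \cite{HK}.

\begin{lem}[Perturbation]\label{lm:pert}
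Suppose that $2\norm{F'-F}\norm{P}\le\gamma q$. If $F'$ is Hurwitz, define $P'$ and $Y'$ from $F'$ with the same $W$ and $X$.
\begin{enumerate}
\item[(a)] If $\gamma<1$, then $F'$ is Hurwitz and $\pm(P'-P)\preceq\gamma P'$. In particular, $P'\preceq P/(1-\gamma)$.
\item[(b)] If $F'$ is Hurwitz, then $|\Tr[Z(Y'-Y)]|\le\gamma\norm{Z}\Tr Y'$ for every $Z$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The matrix $S=(F'-F)^\top P+P(F'-F)$ satisfies $\pm S\preceq\gamma W$. Thus $F'^\top P+PF'=S-W\prec0$, and $F'$ is Hurwitz by Lyapunov's theorem. Moreover, $\pm(P'-P)=\Lambda_{F'}(\pm S)\preceq\gamma P'$.

(b) We may replace $Z$ by its symmetric part. Put $U=\Lambda_F(Z)$. Applying \eqref{eq:dual} to $F$ and to $F'$ gives $\Tr[Z(Y'-Y)]=2\Tr[U(F'-F)Y']$. Now use \eqref{eq:Lam}.
\end{proof}

\section{Supporting Lemma for Theorems~\ref{thm:main} and~\ref{thm:pce}}\label{app:B}
The estimates below rely only on Lemmas~\ref{lm:diff}, \ref{lm:gram}, and~\ref{lm:pert}. The bound on $\norm{K}$ follows the argument of \cite[Lemma~14]{CB}.

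\begin{lem}\label{lm:est}
Under Assumption~\ref{as:small}, the following hold for $K\in\cS_h$.
\begin{enumerate}
\item[(i)] $\norm{K}\le\kappa$ and $4eH/q\le b_3\epsilon_1$.
\item[(ii)] $\cF$ is Hurwitz, $g(K)\le H$, $\norm{\cP}\le H$, $\norm{\cE}\le M_1$, and $\norm{\cE-\mathbf E}\le e$.
\item[(iii)] $\normF{\nabla g(K)-\nabla f(K)}\le b_1\epsilon_1$.
\item[(iv)] If $\psi\in\{f,g\}$ and $\psi(K+D)\le h+1$, then
\[
\psi(K+D)\le\psi(K)+\langle\nabla\psi(K),D\rangle+\tfrac12L_1\normF{D}^2.
\]
\end{enumerate}
\end{lem}
\begin{proof}
(i) By \eqref{eq:dual} and Lemma~\ref{lm:gram} with $X=I$, $h\ge f(K)\ge\Tr W/(2\norm{F})$. Hence $q+r\norm{K}^2\le2h(\norm{A_0}+\norm{B_0}\norm{K})$. With $\beta=h\norm{B_0}/r$, this gives
\[
q/r+(\norm{K}-\beta)^2\le\beta^2+2h\norm{A_0}/r\le(\kappa-\beta)^2.
\]
So $\norm{K}\le\kappa$ and $q/\kappa\le r(\kappa-\beta)=r\kappa-h\norm{B_0}$. Since $2\delta/q\le\epsilon_1/h$,
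\[
\frac{4eH}{q}\le\epsilon_1\frac{H^2}{h^2}\big(r\kappa+h\norm{B_0}\big)\le b_3\epsilon_1.
\]

(ii) By \eqref{eq:G}, $\norm{\cF-\mathbf F}\le\epsilon(1+\kappa)=q\delta/(2h)$, and $\norm{\mathbf P}\le h$. Thus Lemma~\ref{lm:pert} applies to $(\mathbf F,\cF)$ with $\gamma=\delta$. Part (a) shows that $\cF$ is Hurwitz, $\cP\preceq\mathbf P/(1-\delta)$, and $\norm{\cP-\mathbf P}\le\delta H$. The claims follow, the last from
\[
\mathbf E-\cE=(\cB-\mathbf B_0)^\top\cP+\mathbf B_0^\top(\cP-\mathbf P).
\]

(iii) Let $\normF{D}=1$. By \eqref{eq:grad}, \eqref{eq:trY}, and Lemma~\ref{lm:pert}(b) for the same pair,
\begin{align*}
\langle\nabla g-\nabla f,D\rangle
&=2\Tr[\mathbf D^\top(\cE-\mathbf E)\bar\cY]+2\Tr[\mathbf D^\top\cE(\cY-\bar\cY)]\\
&\le\frac{2eh}{q}+\frac{2\delta H}{q}M_1
=\frac{\delta H}{1+\kappa}+\frac{2h\norm{B_0}}{q}\,\delta H+\frac{2\delta H}{q}M_1.
\end{align*}
These three terms are bounded by the three terms of $b_1\epsilon_1$, using in turn $\delta\le\epsilon_1/(2h)$, $\delta H=H-h\le\epsilon_1$, and $2\delta/q\le\epsilon_1/h$.

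(iv) Let primes refer to $K+D$. Apply Lemma~\ref{lm:pert}(b) to $(\cF,\cF')$ with $\gamma=2\bar b(h+1)\norm{D}/q$. By Lemma~\ref{lm:diff},
\begin{align*}
g(K+D)-g(K)-\langle\nabla g,D\rangle
&=\Tr[\mathbf D^\top\mathbf R\mathbf D\cY']+2\Tr[\mathbf D^\top\cE(\cY'-\cY)]\\
&\le\Big(\norm{R}+\frac{4\bar b(h+1)M_1}{q}\Big)\norm{D}^2\Tr\cY'.
\end{align*}
Since $\Tr\cY'\le(h+1)/q$, this is at most $\frac12L_1\normF{D}^2$. The same computation applies to $f$, because $\norm{B_0}\le\bar b$, $\norm{P}\le h$, and $\norm{E}\le M_1$.
\end{proof}

\end{document}
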